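# Feature Weighting That Stays Stable When Neighbors Are Recomputed

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feature weighting as regularized energy-based learning (FREL) is known to have uniform weighting stability $O(1/n)$ under an L2 regularizer. That bound keeps the nearest neighbors of the remaining samples fixed when a sample is removed. We show that it fails once the neighbors are recomputed, and we then recover the rate without this restriction. For any threshold $K$, we give a deterministic algorithm that is uniformly stable at rate $O(K/n)$ on all data sets and in every dimension. It returns exactly the FREL weights whenever no sample is chosen as a neighbor more than $K$ times. Otherwise, its distance from FREL is controlled by the number of choices in excess of $K$. This tradeoff is optimal among all algorithms up to an absolute constant, also when $k$ neighbors are used. We further give an ensemble version that reroutes samples instead of discarding them, at the cost of one logarithm. For ensembles of this kind, the square root of that logarithm is unavoidable in the sensitivity of the neighbor assignment.**

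***Index Terms*— Ensemble, feature weighting, hubness, nearest neighbors, uniform weighting stability.**

## I. Introduction

Feature weights are often read as evidence about which variables matter, so they should not hinge on one training sample. Many weighting methods, beginning with Relief and ReliefF [2], [3], compare each sample with its nearest *hit* (same label) and its nearest *miss* (different label). Li, Si, Zhou, Huang, and Chen [1] developed this idea into the regularized framework FREL. Their main theorem bounds the effect of removing one of $n$ samples by
$$\beta=\frac{\delta\phi}{n\gamma},\tag{1}$$
where $\delta$ is the Lipschitz constant of the loss, $\phi$ bounds the transformed samples, and $\gamma$ is the L2 parameter. The proof uses the strong convexity argument of Bousquet and Elisseeff [4].

The two objectives compared in that theorem, [1, (13) and (14)], differ in one term. Running FREL on the reduced data set changes more terms, because every sample that chose the removed one must choose again. Samples that are chosen many times, called *hubs*, are common in high dimensions [5]. Thus (1) is valid for frozen neighbors, but it does not bound the stability of the whole procedure.

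Two lines of later work are relevant. The first concerns bagging, which makes any algorithm with bounded output stable on average over the removed sample [6]–[8] and improves the reproducibility of feature selection [9]. Its worst-case guarantee, however, is only of the order of the sampling fraction [6]. The second concerns node differential privacy, where graph statistics are extended from bounded-degree graphs to all graphs with little loss of stability [10], [11]. The closest recent work is that of Aden-Ali *et al.* [12], which gives stable graph projections and Lipschitz extensions of vector sums over edges. These guarantees assume that removing a vertex removes only its own edges. In a nearest neighbor graph, removal also creates edges, possibly a linear number of them.

This paper proves a bound of the form (1) with all neighbors recomputed.

1. FREL itself has worst-case stability of constant order. No reweighting of its terms that leaves hub-free data untouched can repair this, and subsampling gains only the sampling fraction (Theorem 1).
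2. Our main result is an algorithm, *capacitated FREL*, with stability bound $2(K/k+1)\delta\phi/(n\gamma)$ on every data set, where $k$ is the number of hits and of misses per sample. It equals FREL whenever all in-degrees of the neighbor graph are at most $K$ (Theorem 2).
3. Its stability and its distance from FREL are jointly optimal up to an absolute constant (Theorem 3).
4. An ensemble with data-dependent sampling probabilities has the same guarantees up to a factor $O(1+\ln(n/K))$, and it leaves a sample short of neighbors only when almost all of its candidates are overloaded (Theorem 4). Ensembles of this kind cannot attain the optimal sensitivity (Theorem 5).

Several ingredients are borrowed. Allocation by increasing distance under capacities appears in [13], and balancing matches to reduce sensitivity appears in [14]. Perturbations of a greedy matching are known to follow alternating paths [11], [12], much like vacancy chains in matching markets [15]. Such paths can be long. We make their length irrelevant by giving weight zero to saturated samples. The fixed point behind our ensemble is modeled on reduced-load equations for loss networks [16], with power damping as in unbalanced optimal transport [17].

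Section II defines the algorithms and Section III states the results. Section IV works through two examples, and Section V concludes. The theorems are proved in the appendices.

## II. Neighbor Rules for Feature Weighting

### A. FREL and Its Neighbor Graph

Fix integers $n,k\ge1$ and a set $X\subset\mathbb R^d$ of Euclidean diameter at most $\phi$. A data set is a family $D=\{(x_j,y_j)\}_{j\in I}$ with $I\subseteq\{1,\dots,n\}$, $x_j\in X$, and arbitrary class labels. Removing sample $i$ gives $D^{\setminus i}$, in which the other samples keep their indices.

Each sample $j$ issues two *requests*. The candidates of the hit request $(j,\mathcal H)$ are the other samples with label $y_j$. The candidates of the miss request $(j,\mathcal M)$ are the samples with a different label. A *pair* $(r,s)$ consists of a request and one of its candidates. Pairs are ordered by the Manhattan distance from the issuer of $r$ to $x_s$, with ties broken by the index of the issuer and then by $s$. This also orders the candidates of each request.

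An *assignment* is a nonnegative matrix $P=(P_{rs})$, supported on pairs, with row sums at most $k$. The sum of column $s$ is the *load* of $s$. We write $\|P\|_1=\sum_{r,s}|P_{rs}|$ and pad matrices with zeros when comparing them.

Put $z_{jab}=|x_j-x_a|-|x_j-x_b|$, with absolute values taken coordinatewise. Then $\|z_{jab}\|_2\le\|x_a-x_b\|_2\le\phi$. Let $w(P)$ be the unique minimizer of
$$F_P(w)=\frac1{nk^2}\sum_{j,a,b}P_{(j,\mathcal H),a}P_{(j,\mathcal M),b}\,L(w^Tz_{jab})+\gamma\|w\|_2^2+\Psi(w).\tag{2}$$
Here $\gamma>0$, the loss $L$ is convex and $\delta$-Lipschitz, and $\Psi$ is a fixed closed proper convex function. As in [1, (14)], the normalizer $n$ is kept when samples are removed.

Let $N(D)_{rs}=1$ if $s$ is among the first $k$ candidates of $r$, and let $N(D)_{rs}=0$ otherwise. The FREL weights are $w_D=w(N(D))$. The L2 model of [1] is the case $k=1$, $\Psi=0$. A sample with no hit or no miss contributes no term.

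*Definition 1:* The *in-degree* $h_s$ is the load of $s$ in $N(D)$. For an integer $K\ge1$, the *overflow* of $D$ is
$$\Omega_K(D)=\sum_s(h_s-K)_+.$$

The average in-degree is at most $2k$.

*Definition 2:* A *neighbor rule* maps each data set $D$ to an assignment $P(D)$. Its *sensitivity* is $\sup_{D,i}\|P(D)-P(D^{\setminus i})\|_1$.

### B. Capacitated FREL

Our first rule lets each sample serve at most $2K$ requests. It then discounts a sample that serves $\ell$ requests by the factor
$$\psi(\ell)=\min\{1,\,2-\ell/K\},\qquad 0\le\ell\le2K.$$

**Algorithm 1: Capacitated FREL**

- *Step 1.* Give every request capacity $k$ and every sample capacity $2K$.
- *Step 2.* Scan the pairs in order. Accept $(r,s)$ if both $r$ and $s$ have capacity left, and in that case use one unit of each.
- *Step 3.* Let $\ell_s$ be the number of accepted pairs at $s$. Set $P^{\rm cap}_{rs}=\psi(\ell_s)$ on accepted pairs and $P^{\rm cap}_{rs}=0$ elsewhere.
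- *Step 4.* Return $w_D^{\rm cap}=w(P^{\rm cap})$.

Steps 1–3 take $O(n^2(d+\log n))$ operations. The objective in Step 4 has no more terms than that of FREL.

### C. Thinned Ensemble FREL

Given probabilities $p=(p_s)$, let $T$ contain each sample $s$ independently with probability $p_s$. For a pair $(r,s)$, define
$$o_{rs}(p)=\Pr\{T\text{ contains fewer than }k\text{ of the candidates of }r\text{ that precede }s\},$$
$$P_{rs}=p_s\,o_{rs}(p).\tag{3}$$
Thus $P_{rs}$ is the probability that $s$ is among the $k$ nearest candidates of $r$ in $T$. The hit and miss candidates of a sample are disjoint. Hence $F_P$ is the expected FREL objective when all samples choose their neighbors from $T$. This ensemble averages objectives, whereas that of [1] averages minimizers.

A *sampling rule* is a neighbor rule of the form (3), with $p$ depending arbitrarily on $D$. It is *$K$-conservative* if $p_s=1$ for every sample of load at most $K$. Such a rule skips only overloaded samples.

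For $K\le n$, put
$$\Lambda=1+\ln(n/K),\qquad g(u)=\min\{1,(K/u)^{1-1/\Lambda}\},\qquad g(0)=1.$$

**Algorithm 2: Thinned Ensemble FREL**

- *Step 1.* Set $u_s=0$ for all $s$.
- *Step 2.* Iterate the simultaneous update $u_s\leftarrow\sum_ro_{rs}(g(u))$ to its limit, applying $g$ coordinatewise.
- *Step 3.* Let $P^{\rm ens}$ be the assignment (3) with $p=g(u)$.
- *Step 4.* Return $w_D^{\rm ens}=w(P^{\rm ens})$.

One iteration takes $O(kn^2)$ operations by dynamic programming along the candidate lists. Appendix D proves geometric convergence with ratio $1-K/(\Lambda n)$.

## III. Stability Analysis

*Definition 3 (after [1]):* An algorithm $A$ is *uniformly weighting stable* with bound $\beta$ if $\|A(D)-A(D^{\setminus i})\|_2\le\beta$ for all data sets $D$ and all $i$. Both outputs are computed from scratch.

The argument of [4] reduces stability to sensitivity.

*Lemma 1:* For any two assignments on a data set,
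$$\|w(P)-w(P')\|_2\le\frac{\delta\phi}{2kn\gamma}\|P-P'\|_1.$$

*Proof:* Row sums are at most $k$, so the products in (2) change by at most $k\|P-P'\|_1$ in total. Therefore $G=F_P-F_{P'}$, with the common regularizers canceled, is Lipschitz with constant $\delta\phi\|P-P'\|_1/(kn)$. Write $w=w(P)$ and $w'=w(P')$. By strong convexity, both $F_P(w')-F_P(w)$ and $F_{P'}(w)-F_{P'}(w')$ are at least $\gamma\|w-w'\|_2^2$. Adding gives $2\gamma\|w-w'\|_2^2\le G(w')-G(w)$, and the claim follows. ∎

Our lower bounds on weights use the *log-loss setting*: two classes, $L(t)=\ln(1+e^t)$, $\delta=1$, $\Psi=0$, $\gamma\ge\phi^2$, and a suitable set $X$.

### A. Stability Analysis for FREL With Recomputed Neighbors

Removing $i$ changes $N(D)$ by at most $2h_i+2k$. Lemma 1 therefore gives
$$\|w_D-w_{D^{\setminus i}}\|_2\le\Big(\frac{h_i}k+1\Big)\frac{\delta\phi}{n\gamma}.$$
The average over $i$ is at most $3\delta\phi/(n\gamma)$. The worst case does not decay with $n$.

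*Theorem 1:* Take $k=1$ in the log-loss setting.

(a) Let $d=2$ and let $n\ge6$ be even. Suppose an algorithm minimizes
$$\frac1n\sum_jc_j(D)L(w^Tz_j)+\gamma\|w\|_2^2,$$
where $z_j$ is formed from the nearest hit and miss of $j$, and the $c_j(D)\ge0$ are arbitrary. If it returns $w_D$ whenever $\Omega_3(D)=0$, then $\beta\ge\phi/(15\gamma)$. In particular, this holds for FREL.

(b) Let $d=1$, let $n$ be odd, and let $5\le m\le n$. There are a data set $D$ of size $n$ and an index $i$ such that, for a uniformly random $m$-element subset $S$ of $D$ and FREL with normalizer $m$,
$$|\mathbb Ew_S-\mathbb Ew_{S^{\setminus i}}|\ge\frac mn\cdot\frac{\phi}{30\gamma}.$$

*Proof:* See Appendix A.

*Remark 1:* Part (a) rules out pruning hubs from the neighbor graph: some requests must be sent to other neighbors. Part (b) concerns the ensemble stability of [1, Definition 5]. That ensemble can have rate $O(1/n)$ only if its subsamples have bounded size.

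### B. Stability Analysis for Capacitated FREL

*Theorem 2 (main theorem):* For all integers $K,k\ge1$, the rule $P^{\rm cap}$ has sensitivity at most $4K+4k$, and $\|P^{\rm cap}(D)-N(D)\|_1\le3\Omega_K(D)$ for every $D$. Consequently, for every $D$ and $i$,
$$\|w_D^{\rm cap}-w_{D^{\setminus i}}^{\rm cap}\|_2\le2\Big(\frac Kk+1\Big)\frac{\delta\phi}{n\gamma},\tag{4}$$
$$\|w_D^{\rm cap}-w_D\|_2\le\frac{3\Omega_K(D)}{2k}\cdot\frac{\delta\phi}{n\gamma}.\tag{5}$$
In particular, $w_D^{\rm cap}=w_D$ whenever all in-degrees are at most $K$.

*Proof:* See Appendix B.

*Remark 2:* The threshold $K$ is chosen by the user. Bound (4) assumes nothing about in-degrees, dimension, class sizes, or the distribution of the data. The proof applies to any fixed distance. If $\phi$ is known to bound only the nearest neighbor transformations, as in [1], one may project every $z_{jab}$ onto the ball of radius $\phi$. This leaves FREL unchanged and preserves the proof.

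*Remark 3:* The function $\Psi$ may be an L1 penalty or the indicator function of the constraint $w\ge0$. Thus (4) covers sparse weights, provided the L2 term is kept. It needs neither the strong convexity of the loss nor the factor $\sqrt d$ that appear in [1, Theorem 2].

*Corollary 1:* If $D$ and $D'$ are independent samples of size $n$ from any one distribution, then
$$\mathbb E\|w_D^{\rm cap}-w_{D'}^{\rm cap}\|_2^2\le20\Big(\frac Kk+1\Big)\frac{\delta^2\phi^2}{n\gamma^2}.$$

*Proof:* See Appendix B.

### C. Optimality of the Bounds

*Theorem 3:*

(a) Every neighbor rule of sensitivity at most $K$ satisfies $\|P(D)-N(D)\|_1\ge\Omega_K(D)$ on every data set.

(b) Take $d=1$ in the log-loss setting. Let $K\ge8k$ and $\omega\ge0$ be integers with $K+\omega\le n$. Suppose an arbitrary algorithm has stability bound $\beta$ and is within distance $\eta$ of $w_D$ whenever $\Omega_K(D)\le2k\omega$. Then
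$$k\beta+2\eta\ge\frac{(K+4\omega)\phi}{20\,n\gamma}.\tag{6}$$

*Proof:* See Appendix C.

*Remark 4:* By (4) and (5), capacitated FREL achieves $k\beta+2\eta\le\frac94(K+4\omega)\phi/(n\gamma)$, which matches (6) up to an absolute constant. The case $\omega=0$ shows that the factor $K/k$ is necessary for exact agreement with FREL. Part (a) is a comparison on each individual data set: the rule $P^{\rm cap}$ alters $N(D)$ at most three times as much as any rule of sensitivity $K$.

### D. Stability for the Thinned Ensemble

*Theorem 4:* Let $1\le K\le n$. The rule $P^{\rm ens}$ is well defined and $K$-conservative. Its sensitivity is at most $2\Lambda(eK+2k)$, and $\|P^{\rm ens}(D)-N(D)\|_1\le2\Lambda\Omega_K(D)$. Consequently,
$$\|w_D^{\rm ens}-w_{D^{\setminus i}}^{\rm ens}\|_2\le\Lambda\Big(\frac{eK}k+2\Big)\frac{\delta\phi}{n\gamma},\qquad
\|w_D^{\rm ens}-w_D\|_2\le\frac{\Lambda\Omega_K(D)}k\cdot\frac{\delta\phi}{n\gamma}.$$

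*Proof:* See Appendix D.

*Remark 5:* The total load is at most $2kn$, so fewer than $2kn/K$ samples have $p_s<1$. Every request with at least $2kn/K+k$ candidates therefore receives its full mass $k$.

*Theorem 5:* Let $k=1$, let $2\le K\le n$, and let $X$ be an axis-parallel cube of dimension at least $n$. If a $K$-conservative sampling rule for two classes has sensitivity at most $CK$, with $C$ a positive integer, then
$$C\ge\tfrac15\sqrt{\log_2(n/K)}.$$

*Proof:* See Appendix E.

## IV. Examples

Both examples are analytic and have $k=1$. We report no numerical experiments.

### A. Two Mislabeled Samples

Let $n=2\nu+2$ with $\nu\ge2$, and put $\rho=15\phi/16$ and $\varepsilon=\phi/(4\nu)$. The data set $D_0$ has a positive sample at $(t\varepsilon,0)$ and a negative sample at $(t\varepsilon,\rho)$ for $t=1,\dots,\nu$. Only the second feature separates the classes. Form $D$ by adding a negative sample at $(0,0)$ and a positive sample at $(0,\rho)$. All points lie in a rectangle of diameter less than $\phi$.

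In the log-loss setting, Appendix A shows that FREL gives the second feature weight at least $(n-2)\phi/(5n\gamma)$ on $D_0$, and weight at most zero on $D$. Two samples thus erase the only relevant feature, however large $n$ is. With $K=3$, capacitated FREL equals FREL on $D_0$. By (4), its output moves by at most $16\phi/(n\gamma)$ when the two samples are added.

### B. Separated Classes on a Line

Suppose two classes occupy disjoint intervals. All samples of a class then rank their misses in the same order. In Algorithm 1, every sample that serves these requests is saturated, except possibly the last. Fewer than $4K$ terms survive, so a small $K$ discards most of the data.

Algorithm 2 is designed for this situation. It thins the samples near the class boundary and sends requests to the next nearest misses. By Remark 5, every sample keeps its full weight if each class has at least $2n/K+2$ members.

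## V. Conclusion

The $O(1/n)$ stability bound for FREL depends on freezing the neighbors. Capacitated FREL attains this rate with neighbors recomputed, on every data set and in every dimension. It departs from FREL only when hubs are present, and its tradeoff between stability and agreement with FREL is optimal up to a constant. One gap remains. For conservative sampling rules with $k=1$, we have located the best sensitivity only between the orders $K\sqrt{\log(n/K)}$ and $K\log(n/K)$.

## Appendix A: Proof of Theorem 1

Let $\sigma=L'$ be the logistic function, which is increasing and $1/4$-Lipschitz. Consider an objective with normalizer $m$ in which $t\le m$ terms have the same transformation $z$ and all other terms have transformation zero. Its minimizer satisfies
$$w=-\frac{t\,\sigma(w^Tz)}{2m\gamma}\,z,\qquad \sigma(w^Tz)\ge\frac7{16}.\tag{7}$$
The equality is the first-order condition. It gives $w^Tz\le0$ and hence $\sigma(w^Tz)\le1/2$. It follows that $w^Tz\ge-\phi^2/(4\gamma)\ge-1/4$, which gives the inequality.

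*Part (a).* Use the data sets of Section IV-A. In $D_0$, each nearest hit is horizontally adjacent and each nearest miss is vertically opposite. So all in-degrees are at most $3$, and every $z_j$ equals $(\varepsilon,-\rho)$. The algorithm returns $w_{D_0}$. By (7), its second coordinate is at least
$$\frac{7(n-2)\rho}{32n\gamma}\ge\frac{(n-2)\phi}{5n\gamma}.$$

In $D$, the nearest miss of each original sample is the added sample at the same height, since $\nu\varepsilon<\rho$. Its nearest hit is unchanged, so $z_j(2)=0$. The two added samples have $z_j(2)=\rho$. The first-order condition now gives
$$w(2)=-\frac1{2n\gamma}\sum_jc_j(D)\,\sigma(w^Tz_j)\,z_j(2)\le0.$$
The two data sets differ by two removals. Hence $\beta\ge(n-2)\phi/(10n\gamma)\ge\phi/(15\gamma)$.

*Part (b).* Let $v_t$ be the minimizer in (7) for $z=-\phi$. It is nondecreasing in $t$. For $t+q\le m$, put $\Delta=v_{t+q}-v_t$. Subtracting the first-order conditions gives $2m\gamma\Delta\ge7q\phi/16-t\phi^2\Delta/4$. Since $t\phi^2\le m\gamma$,
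$$v_{t+q}-v_t\ge\frac{7q\phi}{36m\gamma}.\tag{8}$$

Let $D$ contain $(n-1)/2$ positive samples at $0$, equally many negative samples at $\phi$, and one negative sample $i$ at $0$. Subsets that omit $i$ contribute nothing to the difference. Condition on $i\in S$, and let $m_+$ and $m_-$ count the other positive and negative samples of $S$.

If either count is zero, both outputs are zero. Otherwise, let $m'_\pm=m_\pm$ if $m_\pm\ge2$, and let $m'_\pm=0$ if $m_\pm=1$. Without $i$, there are $m'_++m'_-$ terms, all with $z=-\phi$. With $i$, there are $m'_-$ terms with $z=-\phi$ and one with $z=\phi$, and the others have $z=0$. The term with $z=\phi$ can only lower the minimizer. By (8),
$$w_{S^{\setminus i}}-w_S\ge v_{m'_++m'_-}-v_{m'_-}\ge\frac{7m'_+\phi}{36m\gamma}\ge0.$$

By symmetry, $m_+\ge(m-1)/2$ with probability at least $1/2$. Also, $m_-=0$ with probability at most $2^{-(m-1)}\le1/16$. So with probability at least $7/16$, both counts are positive and $m'_+\ge2m/5$. The conditional expectation of the difference is at least
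$$\frac7{16}\cdot\frac25\cdot\frac{7\phi}{36\gamma}\ge\frac{\phi}{30\gamma}.$$
Multiplying by $\Pr\{i\in S\}=m/n$ completes the proof. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Regard requests and samples as the vertices of a bipartite graph whose edges are the pairs. The following lemma is a form of the alternating path argument in [11], [12].

*Lemma 2:* Run Step 2 of Algorithm 1 twice, with nonnegative integer capacities that differ only at one vertex $v_0$, and there by one. The pairs accepted in exactly one run form a possibly empty simple path $v_0,v_1,\dots,v_t$. Each of $v_0,\dots,v_{t-1}$ exhausts its capacity in both runs.

*Proof:* We show that throughout the scan, the remaining capacities differ at exactly one *marked* vertex, and there by one. Initially, $v_0$ is marked. A pair that is treated alike in both runs preserves this property.

Suppose a pair is accepted in only one run. Then one endpoint has no capacity left in the rejecting run but has some in the accepting run. This must be the marked vertex, and its remaining capacities are $0$ and $1$. After the acceptance, it has no capacity left in either run, and the mark moves to the other endpoint. That endpoint had capacity left, so it is not a vertex that the mark has left before. The moves of the mark trace the required path. ∎

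*Sensitivity.* Consider two runs as in Lemma 2, where $v_0$ is sample $i$ or one of its requests, and every sample other than $i$ has capacity $2K$. Apply Step 3 to the columns $s\ne i$.

A column off the path does not change. A column at an interior vertex is zero in both runs, because $\psi(2K)=0$. Only the column of $v_t$ can change, and only if $v_t$ is a sample. Its sets of accepted pairs then differ by one pair and have sizes $\ell$ and $\ell+1\le2K$. The column changes by
$$\psi(\ell+1)+\ell\big(\psi(\ell)-\psi(\ell+1)\big)=\begin{cases}1,&\ell<K,\\2-1/K,&\ell\ge K.\end{cases}$$
So one unit of capacity changes the columns $s\ne i$ by at most $2$ in total.

Start from the run on $D$. Lowering the capacity of sample $i$ from $2K$ to $\ell_i$ changes no decision. Next, lower it to zero in $\ell_i$ unit steps. Then lower the capacities of its two requests to zero in $2k$ unit steps. The final run accepts the same pairs as the run on $D^{\setminus i}$. Column $i$ originally had mass $\ell_i\psi(\ell_i)=\min\{\ell_i,2K-\ell_i\}$. Therefore
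$$\begin{aligned}\Delta_i:=\|P^{\rm cap}(D)-P^{\rm cap}(D^{\setminus i})\|_1&\le\min\{\ell_i,2K-\ell_i\}+2\ell_i+4k\\&\le\min\{3\ell_i,4K\}+4k.\end{aligned}\tag{9}$$

*Distance from $N(D)$.* When a pair $(r,s)$ of $N(D)$ is scanned, fewer than $k$ pairs of $r$ have been scanned before it. It can therefore be rejected only if $s$ is saturated. Hence $\xi_s=\ell_s-\min\{h_s,2K\}$ is nonnegative. No request has more accepted pairs than it has pairs in $N(D)$, so $\sum_s\ell_s\le\sum_sh_s$. This gives
$$\sum_s\xi_s\le\sum_s(h_s-2K)_+.\tag{10}$$

If $h_s>2K$, column $s$ of $P^{\rm cap}$ is zero and its error is $h_s$. If $h_s\le2K$, its error is $h_s(1-\psi(\ell_s))+\xi_s\psi(\ell_s)$, whether or not $s$ is saturated. In this case,
$$h_s(1-\psi(\ell_s))\le(h_s-K)_++K(1-\psi(\ell_s))=(h_s-K)_++(\ell_s-K)_+\le2(h_s-K)_++\xi_s.$$
The error of such a column is thus at most $2(h_s-K)_++2\xi_s$. Summing over columns and using (10),
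$$\|P^{\rm cap}(D)-N(D)\|_1\le\sum_{h_s\le2K}2(h_s-K)_++\sum_{h_s>2K}(3h_s-4K)\le3\Omega_K(D).$$
Lemma 1 now gives (4) and (5). ∎

*Proof of Corollary 1:* We use the Efron–Stein inequality in the following form [18, Theorem 3.1]. If $f$ is a square-integrable function of independent variables and $f_i$ is a square-integrable function of all but the $i$th, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

By (9), $\max_i\Delta_i\le4(K+k)$ and $\sum_i\Delta_i\le3\sum_i\ell_i+4kn\le10kn$. Apply the inequality to each coordinate of $w_D^{\rm cap}$ and use Lemma 1. This gives
$$\mathbb E\|w_D^{\rm cap}-\mathbb Ew_D^{\rm cap}\|_2^2\le\Big(\frac{\delta\phi}{2kn\gamma}\Big)^2\,40k(K+k)n.$$
The expected squared distance between two independent copies is twice the left side. ∎

## Appendix C: Proof of Theorem 3

*Part (a).* Removing $s$ removes its column. Under a rule of sensitivity at most $K$, every load is therefore at most $K$. So column $s$ differs from that of $N(D)$ by at least $(h_s-K)_+$.

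*Part (b).* Put $\rho=15\phi/16$ and $t=K+\omega-4k-2$. Then $t\ge K/4+\omega\ge k+1$. Let $D$ have $t$ positive and $k$ negative samples at $0$. Split the remaining $n-t-k\ge2k+2$ samples into blocks of sizes between $2k+2$ and $4k+3$, each with at least $k+1$ samples of either label. Put each block at its own point of $[\rho,\phi]$, with one block at $\rho$. Obtain $D'$ by removing the $k$ negative samples at $0$.

A sample in a block finds all its neighbors in that block, so its transformations vanish. In $D$, those of the positive samples at $0$ also vanish, and those of the negative samples at $0$ equal $0$ or $\rho$. Hence $w_D\le0$. In $D'$, every transformation of a sample at $0$ equals $-\rho$. By (7),
$$w_{D'}\ge\frac{7t\rho}{32n\gamma}\ge\frac{t\phi}{5n\gamma}.$$

We next bound the overflows, recalling that ties are broken by index. In $D$, all in-degrees are at most $5k+2\le K$, except possibly at the first $k$ positive samples at $0$ and the $k$ negative samples there. In $D'$, the possible exceptions are the first $k$ positive samples at $0$ and the first $k$ negative samples at $\rho$. Every exceptional in-degree is at most $t+4k+2=K+\omega$. Both data sets therefore have overflow at most $2k\omega$.

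The two data sets differ by $k$ removals, so
$$k\beta+2\eta\ge w_{D'}-w_D\ge\frac{(K/4+\omega)\phi}{5n\gamma}.\qquad∎$$

## Appendix D: Proof of Theorem 4

*The fixed point.* Each $o_{rs}(p)$ is nonincreasing in $p$, and $g$ is nonincreasing. The update in Algorithm 2 is therefore order preserving. It is also continuous. Its values lie in $[0,n]$, because a sample is a candidate of exactly one request of each other sample. The iterates thus increase to a fixed point $u$.

The load of $s$ is $\lambda(u_s)$, where $\lambda(v)=vg(v)$. The function $\lambda$ is strictly increasing and equals $v$ for $v\le K$. So a load of at most $K$ implies $p_s=1$, and the rule is $K$-conservative. Every load is at most $K(n/K)^{1/\Lambda}\le eK$.

We use two further facts. First, row $r$ of (3) has sum $\mathbb E\min\{k,\text{number of candidates of }r\text{ in }T\}$, which is nondecreasing in $p$. Second, for $0\le v\le\bar v$,
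$$v\big(g(v)-g(\bar v)\big)\le(\Lambda-1)\big(\lambda(\bar v)-\lambda(v)\big).\tag{11}$$
To check (11), note that $g'(t)=0$ for $t<K$. For $t>\max\{K,v\}$, we have $-vg'(t)\le(1-1/\Lambda)g(t)=(\Lambda-1)\lambda'(t)$. Integrating from $v$ to $\bar v$ gives (11).

Consequently, if $0\le o_r\le\bar o_r$ for all $r$, with sums $v$ and $\bar v$, then
$$\begin{aligned}\sum_r|g(\bar v)\bar o_r-g(v)o_r|&\le g(\bar v)(\bar v-v)+v\big(g(v)-g(\bar v)\big)\\
&=\lambda(\bar v)-\lambda(v)+2v\big(g(v)-g(\bar v)\big)\\
&\le(2\Lambda-1)\big(\lambda(\bar v)-\lambda(v)\big).\end{aligned}\tag{12}$$

*Sensitivity.* We compare three systems. System 0 is $D$. System 1 is $D$ with $p_i$ held at zero and the requests of $i$ retained. System 2 is $D^{\setminus i}$. Superscripts refer to their limits.

Induction on the iterations gives $u_s^1\ge u_s^0$ and $u_s^1\ge u_s^2$ for $s\ne i$. It follows that $o_{rs}^1\ge o_{rs}^0$ and $o_{rs}^1\ge o_{rs}^2$ for these $s$, with missing rows counted as zero. By the monotonicity of row sums, $\|P^1\|_1\le\|P^0\|_1$ and $\|P^1\|_1\le\|P^2\|_1+2k$. In terms of loads, these inequalities read
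$$\sum_{s\ne i}\big(\lambda(u_s^1)-\lambda(u_s^0)\big)\le\lambda(u_i^0)\le eK,\qquad
\sum_{s\ne i}\big(\lambda(u_s^1)-\lambda(u_s^2)\big)\le2k.$$
Apply (12) to every column $s\ne i$ in both comparisons, and add the mass of column $i$. This gives
$$\|P^0-P^2\|_1\le eK+(2\Lambda-1)(eK+2k)\le2\Lambda(eK+2k).$$

*Distance from $N(D)$.* On the pairs of $N(D)$ we have $o_{rs}=1$, so $u_s\ge h_s$. Each row sum of $P^{\rm ens}$ is at most the corresponding row sum of $N(D)$. Hence
$$\|P^{\rm ens}-N(D)\|_1\le2\sum_sh_s(1-p_s).$$
Since $\sum_s\lambda(u_s)\le\sum_sh_s$ and $\lambda(u_s)\ge\min\{h_s,K\}$, we also have
$$\sum_s(\lambda(u_s)-K)_+\le\sum_sh_s-\sum_s\min\{h_s,K\}=\Omega_K(D).$$
If $u_s>K$, apply (11) with $v=K$; otherwise $p_s=1$. In both cases,
$$h_s(1-p_s)\le(h_s-K)_++K(1-p_s)\le(h_s-K)_++(\Lambda-1)(\lambda(u_s)-K)_+.$$
Summing gives $\|P^{\rm ens}-N(D)\|_1\le2\Lambda\Omega_K(D)$. Lemma 1 yields the two bounds on weights.

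*Rate of convergence.* Let $u^{(t)}$ be the iterates, and put $E_t=\sum_s\big(\lambda(u_s)-\lambda(u_s^{(t)})\big)$. Then $E_0\le2kn$. The assignment with probabilities $g(u^{(t)})\ge g(u)$ has total mass $\sum_sg(u_s^{(t)})u_s^{(t+1)}\ge\sum_s\lambda(u_s)$. Therefore $E_t\le\sum_s(u_s^{(t+1)}-u_s^{(t)})$. The slope of $\lambda$ on $[0,n]$ is at least $K/(\Lambda n)$, so $E_{t+1}\le(1-K/(\Lambda n))E_t$. ∎

## Appendix E: Proof of Theorem 5

Put $M=\lfloor n/(15CK)\rfloor$ and suppose first that $M\ge1$. As in Theorem 3(a), every load is at most $CK$. After translating and rescaling, we may assume that $X$ is the unit cube.

*Construction.* The positive samples form groups $G_1,\dots,G_M$. Each group consists of $4C$ bundles of $K$ samples. The negative samples are of three kinds:

- *main* samples $s_1,\dots,s_M$;
- one *private* sample for each bundle;
- a *pool* of $8CKM$ samples.

Since $K\ge2$, there are at most $15CKM\le n$ samples.

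Put the pool at the origin, and put each other negative sample $b$ at its own unit vector $\mathbf e_b$. Every negative hit request then ranks the pool first. For $x\in X$, we have $\|x-\mathbf e_b\|_1=\|x\|_1+1-2x(b)$. By choosing coordinates in $\{0\}\cup(1/2,1]$, we can place each bundle of $G_j$ so that it ranks its misses as follows: its private sample, then $s_j,s_{j+1},\dots,s_M$, then the pool, then all others.

For $0\le\tau\le M$, let $D_\tau$ contain all samples except the private samples of $G_{\tau+1},\dots,G_M$. Consecutive data sets differ by $4C$ samples, so
$$\sum_{\tau=0}^{M-1}\|P(D_{\tau+1})-P(D_\tau)\|_1\le4C^2KM.\tag{13}$$

*Where the mass goes.* Each sample has one request with negative candidates. The total load on negative samples is therefore at most $15CKM\le K(8CKM-1)$. At least two pool samples thus have load at most $K$, and hence $p_s=1$. So no request places mass beyond the pool. A private sample receives mass only from its own bundle, so it too has $p_s=1$ and absorbs that bundle entirely. It follows that in $D_\tau$, only the miss requests of $G_{\tau+1},\dots,G_t$ can place mass on $s_t$.

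*Variation of one column.* Fix $t$, let $q$ be a power of two with $1\le q\le t/2$, and put $\tau=t-2q$. Since $k=1$, the quantity $o_{rs_t}$ equals one minus the mass that $r$ places before $s_t$.

The groups $G_{\tau+1},\dots,G_{\tau+q}$ have $4CKq$ miss requests. In $D_\tau$, the samples $s_{\tau+1},\dots,s_{t-1}$ absorb at most $2CKq$ of their mass. These groups therefore contribute at least $2CKq$ to $\sum_ro_{rs_t}$, while the whole sum is at most $8CKq$.

The load of $s_t$ exceeds $K$. Otherwise $p_{s_t}=1$, and the load would be at least $2CKq>K$. By (3), these $q$ groups place at least a quarter of that load, hence at least $K/4$, on $s_t$. In $D_{t-q}$ they place none. So column $s_t$ varies by at least $K/4$ as $\tau$ runs from $t-2q$ to $t-q$.

For each $t$ there are $\lfloor\log_2t\rfloor$ such intervals, and their interiors are disjoint. The left side of (13) is therefore at least
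$$\frac K4\sum_{t=1}^M\lfloor\log_2t\rfloor\ge\frac{KM}4(\log_2M-3).$$
Thus $M\le2^{16C^2+3}$, which also holds if $M=0$. It follows that $n/(15CK)<2^{16C^2+4}$, and so
$$\log_2(n/K)\le16C^2+8+\log_2C\le24C^2.\qquad∎$$
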